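# Edgeworth expansions of nonparametric regression estimators for longitudinal or functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth functionals of kernel-weighted averages of longitudinal or functional data are known to be asymptotically normal. We replace the normal limit by an Edgeworth expansion of arbitrary order, for one- and two-dimensional smoothers, with or without studentization. The setting is a random design with Lipschitz kernels, moments of all orders, nondegenerate variances, and conditional response laws that are continuous in total variation. No Cramér condition is imposed, so responses and curves may be lattice-valued. With $n$ subjects, $N$ observations per subject and bandwidth $b$, the expansions hold when the effective sample size diverges and $b\,EN=o(n/\log n)$. We prove that this range cannot be enlarged in general. For local linear estimation of the mean and covariance of noisy Gaussian curves, no upper bound on $N$ is needed. Under the same conditions, resampling subjects is second-order correct.

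*Keywords:* Bootstrap; Covariance function; Cramér condition; Edgeworth expansion; Within-subject correlation.

## 1. Introduction

The mean and covariance of a random curve are often estimated by pooling the measurements of all subjects and applying a kernel smoother. The distribution of such an estimator depends on $b\,EN$, which is proportional to the number of measurements that a subject places in the smoothing window. When this number is small, the estimator behaves as if the data were independent. When it is large, the estimator behaves like an average of fully observed curves.

Yao [17, Theorems 1 and 2] proved asymptotic normality of general functionals of kernel-weighted averages, assuming $b\,EN\to0$ in one dimension and $b\,EN^3\to0$ in two. Kim and Zhao [12] obtained a self-normalized limit theorem for the mean under both sparse and dense sampling. Zhang and Wang [18] established normality of local linear mean and covariance estimators across all sampling frequencies; see also Shimizu [15] for cluster samples. Simultaneous Gaussian approximations are given by Lou and Wu [14], Cai and Hu [4], and Cai, Li and Hu [5]. All of these are first-order results.

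Higher-order theory for smooth functions of means usually rests on Cramér's condition or a weakened form of it [1–3], as do the expansions for clustered linear regression in [7]. For independent data, Hall [9,10] showed that the kernel itself can supply such a condition, and Calonico, Cattaneo and Farrell [6] treat local polynomial regression in this way. Here a subject contributes a growing number of dependent terms. Averaging them removes the smoothness supplied by the kernel, and the joint covariance matrix of the weighted averages may become singular.

This paper obtains expansions of every order for the functionals of [17], and determines how dense the design may be before they can fail. The expansions are in powers of one effective sample size, which for the mean is $n\min(1,b\,EN)$. They hold for $b\,EN=o(n/\log n)$, and this condition is sharp. At $b\asymp n^{-1/4}$ it permits $EN=o(n^{5/4}/\log n)$, whereas the dense regime of [18] begins at $EN\asymp n^{1/4}$. The price, relative to the first-order theory, is more moments and smoothness, as listed in Section 2. We know of no earlier expansion covering this transition.

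Section 2 contains the general expansion, its sharpness and its bootstrap version. Section 3 verifies the conditions for local linear estimators. Section 4 discusses the scope of the results.

## 2. General results of asymptotic expansions for random design

A generic subject provides observations $z_j=(T_j,Y_j)$, $j=1,\dots,N$. Fix time points $s$ and $t$, which may coincide. The letters $c,C,C_r$ denote positive constants independent of $n$, and inequalities are meant for large $n$.

**(A1)** For each $n$ the subjects are i.i.d. The count $N=N(n)\ge1$, a latent variable $\xi$, and the times $T_1,T_2,\dots$ are independent. Each $T_j$ has density $f$ on $\mathbb R$. Given these variables, the $Y_j$ are independent with laws $P(\cdot\mid T_j,\xi)$. Only the law of $N$ depends on $n$, and $EN^r\le C_r(EN)^r$ for every $r$.

**(A2)** At each $x_0\in\{s,t\}$, $f$ is continuous and positive, and
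$$E\|P(\cdot\mid x,\xi)-P(\cdot\mid x_0,\xi)\|_{TV}\to0\qquad(x\to x_0).$$
On a neighborhood of $x_0$, $E(|Y|^r\mid T=x)$ is bounded for every $r$.

The continuity in (A2) holds in the usual model $Y_j=X(T_j)+\varepsilon_j$ if $X$ is continuous in probability and the independent errors have a common density. It also holds for binary responses whose success probability $X(\cdot)$ is continuous in probability.

### 2.1. Expansions for one- and two-dimensional smoothers

Let $m\in\{1,2\}$ be the dimension of the smoother and $\nu\ge0$ the order of the derivative being estimated. Put
$$\lambda=b\,EN,\qquad \Lambda=\max(1,\lambda),\qquad p=\min(1,\lambda)^m,\qquad a=np\,b^{2\nu}.$$
We call $a$ the effective sample size. Let $I_b=[s-b,s+b]\cup[t-b,t+b]$.

**(B1)** The $\mathbb R^l$-valued functions $\psi_1(z)$ and $\psi_2(z,z')$ vanish unless all their time arguments lie in $I_b$. In each time argument they are Lipschitz on $\mathbb R$, with constants $w(y)/b$ and $w(y)w(y')/b$ respectively, where $w(y)=C(1+|y|)^C$. They may depend on $n$. If $m=1$, then $\psi_2=0$.

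Symmetrizing $\psi_2$ changes none of the sums below, so we take it symmetric. A subject's contribution is
$$V=\Lambda^{-m}\Big\{\lambda^{m-1}\sum_j\psi_1(z_j)+\sum_{j\ne k}\psi_2(z_j,z_k)\Big\},\qquad Z=b^\nu V,$$
and the vector of weighted averages is
$$\Psi_n=\frac1a\sum_{i=1}^nZ_i=\frac1{nb^\nu}\sum_{i=1}^n\Big\{\frac1\lambda\sum_j\psi_1(z_{ij})+\frac1{\lambda^2}\sum_{j\ne k}\psi_2(z_{ij},z_{ik})\Big\}.$$
The averages in [17, Theorem 1] correspond to $m=1$ and $\psi_1(x,y)=\psi(x,y)K((t-x)/b)$. Those in [17, Theorem 2] correspond to $m=2$ and $\psi_1=0$.

**(B2)** $b\to0$, $a\to\infty$ and $E\Psi_n\to\Psi_\infty$. The measurable function $H$ is infinitely differentiable near $\Psi_\infty$. Write $e=\nabla H(\Psi_\infty)$.

**(B3)** $\operatorname{var}(e\cdot V)\ge cp$.

We also need one of two alternative conditions. Let $V^{(j)}$ be $V$ with all terms involving $z_j$ deleted.

**(C1)** $\lambda=o(n/\log n)$ and $J_n:=E\sum_j\{e\cdot(V-V^{(j)})\}^2\ge cp/\Lambda$.

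**(C2)** $V$ is a polynomial of bounded degree in a real variable $\zeta$, with random coefficients independent of $\zeta$. The variable $\zeta$ has a fixed density with all moments, and $E\operatorname{var}(e\cdot V\mid\text{coefficients})\ge cp$.

Both lower bounds concern second moments only. If $\lambda\to0$, as in [17], then (C1) follows from (B3); see (7).

Let $\Sigma_n=(n/a)\operatorname{cov}(Z)$, $e_n=\nabla H(E\Psi_n)$ and $\sigma_n^2=e_n^T\Sigma_ne_n$. The subject-level variance estimator is
$$\hat\sigma_n^2=\frac1a\sum_i\{\nabla H(\Psi_n)\cdot(Z_i-\bar Z)\}^2 .$$
Define
$$S_n=\frac{\sqrt a\,\{H(\Psi_n)-H(E\Psi_n)\}}{\sigma_n},\qquad \tilde S_n=\frac{\sqrt a\,\{H(\Psi_n)-H(E\Psi_n)\}}{\hat\sigma_n},$$
with the value zero wherever an expression is undefined. The standard normal distribution function and density are $\Phi$ and $\phi$.

**Theorem 1.** *Assume (A1), (A2), (B1)–(B3), and either (C1) or (C2). Then, for every integer $k\ge0$,*
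$$\sup_x\Big|P(S_n\le x)-\Phi(x)-\sum_{j=1}^ka^{-j/2}q_j(x)\phi(x)\Big|=O(a^{-(k+1)/2}).\tag{1}$$
*The polynomials $q_j$ depend on $n$, with bounded degrees and coefficients. They are even for odd $j$ and odd for even $j$. The same assertions hold for $\tilde S_n$, with polynomials $\tilde q_j$. The first terms are*
$$q_1(x)=-h_1-\frac{\gamma+3h_2}{6}(x^2-1),\qquad \tilde q_1(x)=-h_1+\frac\gamma6(2x^2+1)+\frac{h_2}2(x^2+1),\tag{2}$$
*where, with the Hessian $H''$ evaluated at $E\Psi_n$,*
$$\gamma=\frac{nE\{e_n\cdot(Z-EZ)\}^3}{a\sigma_n^3},\qquad h_1=\frac{\operatorname{tr}(H''\Sigma_n)}{2\sigma_n},\qquad h_2=\frac{e_n^T\Sigma_nH''\Sigma_ne_n}{\sigma_n^3}.$$
*Moreover, for any target $H_0$, fixed $x>0$ and $\beta_n=\sqrt a\{H(E\Psi_n)-H_0\}$,*
$$P\{|H(\Psi_n)-H_0|\le x\hat\sigma_n/\sqrt a\}=2\Phi(x)-1+O(a^{-1}+\beta_n^2).\tag{3}$$

The proof uses two lemmas. The first bounds a characteristic function in a cone of directions, by moving every observation time one Metropolis step. The second shows that such a cone suffices, even if the covariance matrix is singular. It plays the role of the partial Cramér condition of Bai and Rao [2].

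**Lemma 1.** *Under the assumptions of Theorem 1, $U=(Z,ZZ^T)$ satisfies $E|U|^r\le C_ra/n$ for all integers $r\ge2$. There are $\eta>0$ and $L_n$ with $L_n/\log a\to\infty$ such that*
$$n\big\{1-|E\exp(i\omega\theta\cdot U/\sqrt a)|\big\}\ge c\min(\omega^2,L_n)\tag{4}$$
*for all real $\omega$ and all $\theta$ with $|\theta-(e,0)|\le\eta$.*

**Proof.** *Step 1: moments.* Put
$$w_j=w(Y_j)1\{T_j\in I_{2b}\},\qquad B_j=\lambda^{m-1}+(m-1)\sum_{k\ne j}w_k.$$
By (A2) and Hölder's inequality given the times, a monomial in the $w_j$ with $u$ distinct indices has expectation $O(b^u)$. Summing over its indices gives $O(\lambda^u)$, by (A1). Expanding powers therefore yields, for integers $r\ge1$,
$$E\Big(\sum_jw_jB_j\Big)^r\le C_r(\lambda^m+\lambda^{mr}),\qquad E\Big(\sum_jw_j^2B_j^2\Big)^r\le C_r(\lambda^m+\lambda^{(2m-1)r}).\tag{5}$$
Condition (B1) implies $|V|\le\Lambda^{-m}\sum_jw_jB_j$. Hence
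$$E|V|^r\le C_rp,\tag{6}$$
which gives the asserted moments of $U$. When $\lambda\to0$, retaining the terms of order $\lambda^m$ in the same expansions gives
$$J_n=m\operatorname{var}(e\cdot V)+O(\lambda p).\tag{7}$$

Set $\varrho_n=\Lambda^{-1/2}$ under (C1), and let $\varrho_n$ be a small constant under (C2). For each $0<\varrho\le\varrho_n$ we construct $V'$, equal in law to $V$, such that
$$E|V-V'|^{2r}\le C_rp\varrho^{2r},\qquad E\{e\cdot(V-V')\}^2\ge cp\varrho^2,\tag{8}$$
with constants independent of $\varrho$.

*Step 2: the coupling under (C1).* Let $\rho=\varrho\sqrt\Lambda\le1$ and $\tau(x,y)=(x+\rho b,y)$. Given $\xi$, one observation has law $Q(dx,dy)=f(x)\,dx\,P(dy\mid x,\xi)$. Let $R$ be the minimum of the measures $Q$ and $Q(\tau\,\cdot)$.

Define a pair $(z,z')$ by placing the measure $R/4$ on pairs $(z,\tau z)$, the measure $R/4$ on pairs $(\tau z,z)$, and the remainder of $Q$ on the diagonal. This pair is exchangeable with marginals $Q$. Its diagonal part is at least $Q/2$. Consequently, for square-integrable $g$,
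$$\operatorname{cov}\{g(z),g(z')\mid\xi\}\ge0,\qquad E[\{g(z)-g(z')\}^2\mid\xi]=\tfrac12\int(g\circ\tau-g)^2dR.\tag{9}$$

We need a lower bound for the last integral. On the component of $I_{3b}$ centered at $x_0$, put $Q^\circ(dx,dy)=f(x_0)\,dx\,P(dy\mid x_0,\xi)$. Define
$$D(\xi)=b^{-1}\int_{I_{3b}\times\mathbb R}w(y)^2\,d|Q-Q^\circ|.$$
By (A2) and the Cauchy–Schwarz inequality, $ED\to0$. All moments of $D$ are bounded, by Jensen's inequality. Thus $D\to0$ in every $L^r$.

Suppose that $g$ vanishes for times outside $I_b$ and has Lipschitz constant $Lw(y)/b$ in time. Then $|g|\le Lw$ and $|g\circ\tau-g|\le\rho Lw$. A shift by $\lceil2/\rho\rceil\le3/\rho$ steps moves each component of $I_b$ off itself. Telescoping on each component and using translation invariance gives
$$\int g^2dQ^\circ\le9\rho^{-2}\int(g\circ\tau-g)^2dQ^\circ.$$
For times in $I_{2b}$ we have $R\ge Q^\circ-|Q-Q^\circ|-|Q-Q^\circ|(\tau\,\cdot)$. It follows that
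$$\int(g\circ\tau-g)^2dR\ge\frac{\rho^2}9\int g^2dQ-3\rho^2L^2bD(\xi).\tag{10}$$

Given $(N,\xi)$, draw the pairs $(z_j,z_j')$ independently, and compute $V'$ from the $z_j'$. For a fixed vector $v$, write
$$v\cdot V=\sum_jF_1(z_j)+\sum_{j\ne k}F_2(z_j,z_k).$$
Since $F_2$ is symmetric, the mixed terms cancel in the identity
$$v\cdot(V-V')=\sum_j\{g_j(z_j)-g_j(z_j')\},\qquad g_j(z)=F_1(z)+\sum_{k\ne j}\{F_2(z,z_k)+F_2(z,z_k')\}.\tag{11}$$
Interchanging $z_j$ and $z_j'$ preserves the joint law, reverses the sign of the $j$th summand, and leaves the others unchanged. The summands may therefore be given independent symmetric signs.

The function $g_j$ satisfies the hypotheses of (10) with $L=C\Lambda^{-m}B_j$, and the $j$th summand is at most $C\rho\Lambda^{-m}w_jB_j$ in absolute value. Khintchine's inequality and (5) give the upper bound in (8).

For the lower bound take $v=e$. The summands in (11) are orthogonal. Applying (9) and (10) conditionally on $(N,\xi)$ and the other pairs gives
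$$E\{e\cdot(V-V')\}^2\ge\frac{\rho^2}{18}E\sum_j\int g_j^2dQ-C\rho^2\Lambda^{-2m}b\,E\sum_jD(\xi)B_j^2.\tag{12}$$
The variables $b^{-1}E(w_k^r\mid\xi)$ have bounded moments of all orders. Expanding $B_j^2$ and using Hölder's inequality, we obtain $bE\sum_jDB_j^2=o(\lambda^m+\lambda^{2m-1})$. The last term in (12) is thus $o(\rho^2p/\Lambda)$, uniformly in $\rho$.

Given $(N,\xi)$ and for fixed $z$, compare $g_j(z)$ with $F_1(z)+2\sum_{k\ne j}F_2(z,z_k)$. The means agree, and by (9) the first has at least half the variance of the second. At $z=z_j$ the second expression equals $e\cdot(V-V^{(j)})$. Hence $E\sum_j\int g_j^2dQ\ge J_n/2$, and (8) follows.

*Step 3: the coupling under (C2).* Apply the same one-step construction to $\zeta$, with shift $\varrho$, keeping the coefficients fixed. If $h$ is the density of $\zeta$ and $g$ is a polynomial, then as $\varrho\to0$,
$$\varrho^{-2}E\{g(\zeta)-g(\zeta')\}^2=\frac12\int\Big\{\frac{g(x+\varrho)-g(x)}\varrho\Big\}^2\min\{h(x),h(x+\varrho)\}\,dx\to\frac12\int g'^2h.$$
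This uses continuity of translation in $L^1$ and dominated convergence. The limit is positive definite on polynomials of bounded degree modulo constants. By equivalence of norms in finite dimensions, for small $\varrho$,
$$E\{g(\zeta)-g(\zeta')\}^2\ge c\varrho^2\operatorname{var}g(\zeta),\qquad E|g(\zeta)-g(\zeta')|^{2r}\le C_r\varrho^{2r}E|g(\zeta)|^{2r}.$$
Averaging over the coefficients and using (6) proves (8).

*Step 4: characteristic functions.* If real variables $A$ and $A'$ have the same law and $\Delta=A-A'$, then
$$|Ee^{i\omega A}|\le E|\cos(\omega\Delta/2)|\le1-\frac{\omega^2E\Delta^2}8+\frac{\omega^4E\Delta^4}{96}.\tag{13}$$
The second inequality uses $|\cos(x/2)|\le(3+\cos x)/4$.

Take $A=\theta\cdot(V,b^\nu VV^T)$ and define $A'$ from $V'$. We have $|VV^T-V'V'^T|\le|V-V'|(|V|+|V'|)$. By (6), (8) and the Cauchy–Schwarz inequality, for small $\eta$,
$$E\Delta^2\ge cp\varrho^2,\qquad E\Delta^4\le Cp\varrho^4.$$
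By (B3), these bounds also hold with $\varrho=1$ if $V'$ is an independent copy of $V$.

Fix a small $c_0$. Use the independent copy when $|\omega|\le c_0$, and the coupling with $\varrho=\min(\varrho_n,c_0/|\omega|)$ otherwise. Then (13) yields
$$1-|Ee^{i\omega A}|\ge cp\min(\omega^2,\varrho_n^2).$$
Since $\theta\cdot U/\sqrt a=A/\sqrt{np}$, this is (4) with $L_n=np\varrho_n^2$. Under (C1), $L_n\ge\min(a,n/\lambda)$, and under (C2), $L_n\ge ca$. As $a\le n$, both imply $L_n/\log a\to\infty$. □

**Lemma 2.** *For each $n$ let $U_1,\dots,U_n$ be i.i.d. in $\mathbb R^d$. Suppose that $n\ge a\to\infty$ and $E|U_1|^r\le C_ra/n$ for all integers $r\ge2$. Put $W=a^{-1/2}\sum_i(U_i-EU_i)$. Let $G=G_n$ be measurable, with derivatives of each order bounded uniformly in $n$ on a fixed ball about $0$. Suppose that $g=\nabla G(0)$ satisfies $\operatorname{var}(g\cdot W)=1$ and that, for some $\eta>0$ and every $M$,*
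$$\sup\{|Ee^{i\omega\theta\cdot W}|:\ |\theta-g|\le\eta,\ a^{1/8}\le|\omega|\le a^M\}=O(a^{-M}).\tag{14}$$
*Then $\sqrt a\{G(W/\sqrt a)-G(0)\}$ has the expansions (1), with the stated parity. The coefficients of $q_j$ are fixed polynomials in the derivatives of $G$ at $0$ and in $n/a$ times the cumulants of $U_1$ of order at least two. With $\Sigma=\operatorname{cov}W$ and $\kappa=(n/a)E\{g\cdot(U_1-EU_1)\}^3$,*
$$q_1(x)=-\tfrac12\operatorname{tr}\{G''(0)\Sigma\}-\tfrac16\{\kappa+3g^T\Sigma G''(0)\Sigma g\}(x^2-1).\tag{15}$$

**Proof.** Put $\delta=a^{-1/2}$ and $\ell(x)=(n/a)\log E\exp\{ix\cdot(U_1-EU_1)\}$. On a small fixed ball, this characteristic function is within $1/2$ of $1$, and each of its derivatives is $O(a/n)$. Hence each derivative of $\ell$ is uniformly bounded there. Define
$$\ell_y(\theta)=y^{-2}\ell(y\theta)=\int_0^1(1-u)\,\theta^T\ell''(uy\theta)\,\theta\,du,$$
which is smooth also at $y=0$. Then $Ee^{i\theta\cdot W}=e^{\ell_\delta(\theta)}$. In particular, all moments of $W$ are bounded.

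Fix $k$ and put
$$G_y(x)=\sum_{2\le|\alpha|\le k+2}y^{|\alpha|-1}\partial^\alpha G(0)\,x^\alpha/\alpha!,\qquad T=g\cdot W+G_\delta(W).$$
On $\{|W|\le\delta^{-1/(k+3)}\}$ the statistic differs from $T$ by $O(\delta^{k+1})$. The complement has probability $O(\delta^M)$ for every $M$. The approximating function in (1) has a bounded derivative, so it suffices to prove (1) for $T$.

*Low frequencies.* Let $|\omega|\le\delta^{-1/4}$ and $J=2k+4$. Expanding $\exp\{i\omega G_\delta(W)\}$ gives
$$Ee^{i\omega T}=F(\delta,\omega)+O(|\delta\omega|^J),\qquad F(y,\omega)=\sum_{j<J}\frac{(i\omega)^j}{j!}\,G_y(-i\partial_\theta)^je^{\ell_y(\theta)}\Big|_{\theta=\omega g}.$$
For $|y|\le\delta$ we have $\ell_y(\omega g)=-\omega^2/2+O(1)$. Every derivative of $\ell_y(\theta)$ in $(y,\theta)$ is bounded by a polynomial in $|\theta|$. Taylor's theorem in $y$ therefore gives
$$F(\delta,\omega)=e^{-\omega^2/2}\Big\{1+\sum_{j=1}^{k+1}\delta^ju_j(i\omega)+O\big(\delta^{k+2}(1+|\omega|)^C\big)\Big\}.\tag{16}$$
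The $u_j$ are real polynomials whose coefficients have the form stated in the lemma. Since $F(y,0)=1$ and $F(-y,-\omega)=F(y,\omega)$, we have $u_j(0)=0$ and $u_j(-x)=(-1)^ju_j(x)$.

Define $q_j$ by $\int e^{i\omega x}d(q_j\phi)(x)=u_j(i\omega)e^{-\omega^2/2}$. It has the asserted parity. Differentiating $F$ once in $y$ gives
$$u_1(x)=\tfrac12\operatorname{tr}\{G''(0)\Sigma\}\,x+\tfrac16\{\kappa+3g^T\Sigma G''(0)\Sigma g\}\,x^3,$$
which is equivalent to (15).

*High frequencies.* Let $\delta^{-1/4}\le|\omega|\le\delta^{-k-1}$. Choose a smooth $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
$$A(x)=\chi(\delta^{1/2}x)\exp\{i\omega G_\delta(x)\}=\int\hat A(\theta)e^{i\theta\cdot x}d\theta.$$
On the support of $A$, all derivatives of $G_\delta$ of positive order are $O(\delta^{1/2})$. Derivatives of $A$ of order $r$ are thus $O\{(\delta^{1/4}|\omega|)^r\}$. Integration by parts gives, for every $r$,
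$$|\hat A(\theta)|\le C_r\delta^{-d/2}\min\{1,(\delta^{1/4}|\omega|/|\theta|)^r\}.$$
For every $M$,
$$Ee^{i\omega T}=\int\hat A(\theta)\,Ee^{i(\omega g+\theta)\cdot W}d\theta+O(\delta^M).$$
The region $|\theta|>\eta|\omega|$ contributes $O(\delta^{r/4-d/2}|\omega|^d)$ for every $r>d$. The remaining region has volume polynomial in $1/\delta$, and (14) applies on it. Thus $Ee^{i\omega T}=O(\delta^M)$ for every $M$, uniformly in this range.

*Inversion.* Esseen's inequality [8] states that
$$\sup|F_1-F_0|\le C\int_{-B}^B\frac{|\hat F_1(\omega)-\hat F_0(\omega)|}{|\omega|}\,d\omega+\frac CB\sup|F_0'|,$$
where $F_1$ is a distribution function, $F_0$ is a differentiable function of bounded variation with the same limits, and hats denote Fourier–Stieltjes transforms. Apply it to the law of $T$ and the expansion with $k+1$ terms, taking $B=\delta^{-k-1}$.

On $|\omega|\le\delta^{k+1}$ the integrand is bounded, because both transforms are $1+O(|\omega|)$. By (16), the other low frequencies contribute $O\{\delta^{k+2}\log(1/\delta)\}$. The high frequencies are negligible. Dropping the last term of the expansion proves (1). □

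**Proof of Theorem 1.** By (B3), (6) and $e_n\to e$, $\sigma_n$ is bounded away from zero and infinity. Let $\Omega_n=a^{-1}\sum_iZ_iZ_i^T$ and
$$\sigma^2(\psi,\Omega)=\nabla H(\psi)^T\{\Omega-(a/n)\psi\psi^T\}\nabla H(\psi).$$
This equals $\hat\sigma_n^2$ at $(\Psi_n,\Omega_n)$ and $\sigma_n^2$ at $(E\Psi_n,E\Omega_n)$. Taking the latter point as origin, consider
$$\{H(\psi)-H(E\Psi_n)\}/\sigma_n\qquad\text{and}\qquad\{H(\psi)-H(E\Psi_n)\}/\sigma(\psi,\Omega).$$
Both functions have uniformly bounded derivatives on a fixed ball, and both have gradient $(e_n,0)/\sigma_n$. By Lemma 1,
$$|Ee^{i\omega\theta\cdot W}|\le\exp\{-c\min(\omega^2,L_n)\}$$
for $\theta$ within a fixed distance of this gradient. This gives (14), so Lemma 2 proves both expansions.

Formula (15) gives $q_1$ directly. The covariance between the linear parts of $S_n$ and $\sqrt a(\hat\sigma_n^2/\sigma_n^2-1)$ is $\gamma+2h_2$. Studentization therefore adds $(\gamma+2h_2)x^2/2$ in (15), which proves (2).

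For (3) we may assume $|\beta_n|\le1$. The function $\{H(\psi)-H_0\}/\sigma(\psi,\Omega)$ has value $\beta_n/(\sqrt a\sigma_n)$ and gradient $(e_n,0)/\sigma_n+O(|\beta_n|a^{-1/2})$ at the origin. Lemma 2 applies after division by a constant $1+O(|\beta_n|a^{-1/2})$. Take $k=1$ and subtract the expansions at the two endpoints. Since $\phi$ and $q_1\phi$ are even, the error is $O(\beta_n^2+|\beta_n|a^{-1/2}+a^{-1})$. □

Theorem 1 quantifies the local property of [17]. Let $m=1$ and $\lambda\to0$. The variance $\sigma_0^2=b^{-1}E\{e_n\cdot\psi_1(z_1)\}^2$ depends only on the law of one observation, and $\sigma_n^2=\sigma_0^2+O(\lambda)$. Uniformly in $x$, (1) gives
$$P(\sigma_nS_n\le\sigma_0x)=\Phi(x)+\Big\{\frac{q_1(x)}{\sqrt a}-\frac x2\Big(\frac{\sigma_n^2}{\sigma_0^2}-1\Big)\Big\}\phi(x)+O(a^{-1}+\lambda^2).$$
The second term in braces is the leading error caused by ignoring the grouping into subjects.

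### 2.2. Sharpness of the condition on the sampling frequency

**Theorem 2.** *Let $N=N(n)$ be nonrandom, with $b\to0$, $nNb\to\infty$ and $\limsup_n bN(\log n)/n>0$. There is a model with $m=1$ and $\nu=0$, satisfying (A1), (A2), (B1)–(B3) and the bound on $J_n$ in (C1), for which (1) fails for some $k$. It fails for every choice of polynomials with bounded degrees and coefficients.*

**Proof.** We use the classical lattice obstruction [8]. Let $f$ be uniform on $[0,1]$ and $s=t=1/2$. Let $Y_j=\xi+\varepsilon_j$, where $\xi=\pm1$ with equal probabilities and the errors are standard normal. Take $H$ to be the identity and $\psi_1(x,y)=yK((x-t)/b)$, with $K$ a Lipschitz density supported on $[-1,1]$. Then $\operatorname{var}V\asymp p$ and $J_n=2\lambda\Lambda^{-2}\int K^2$, so the stated assumptions hold.

Pass to a subsequence with $\lambda\ge cn/\log n$. There $a=n$, $E(V\mid\xi)=\xi$ and $E(V-\xi)^2\le C/\lambda$. Since $\xi$ is an integer,
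$$|Ee^{2\pi iV}|=|Ee^{2\pi i(V-\xi)}|\ge1-C/\lambda.$$
At $\omega_n=2\pi\sigma_n\sqrt n$ we obtain $|Ee^{i\omega_nS_n}|\ge n^{-A}$ for a constant $A$.

Suppose that (1) holds for a given $k$. All moments of $S_n$ are bounded, by (6). Splitting at $|x|=n$ shows that the error in (1) has $L^1$ norm $O(n^{(1-k)/2})$. The transform of the expansion is exponentially small at $\omega_n$. Integration by parts now gives $|Ee^{i\omega_nS_n}|=O(n^{1-k/2})$, a contradiction when $k>2A+2$. □

Some regularity of the kernel is also necessary. With the uniform kernel, $N=1$ and $\psi\equiv1$, the average $\Psi_n$ is a scaled binomial variable. Its largest atoms have order $a^{-1/2}$, so (1) fails for $k=1$.

### 2.3. Resampling subjects

Draw $Z_1^*,\dots,Z_n^*$ with replacement from $Z_1,\dots,Z_n$. Compute $\Psi_n^*$ and $\hat\sigma_n^*$ from this sample, and put $\tilde S_n^*=\sqrt a\{H(\Psi_n^*)-H(\Psi_n)\}/\hat\sigma_n^*$.

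**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\sup_x|P^*(\tilde S_n^*\le x)-P(\tilde S_n\le x)|=O_P(a^{-1}),$$
$$\sup_x|P^*(|\tilde S_n^*|\le x)-P(|\tilde S_n|\le x)|=O_P(a^{-3/2}).$$

**Proof.** We compare expansions as in [10], and transfer (4) to the empirical law by concentration, in the spirit of [16]. For the empirical characteristic function $\hat\varphi$ of the $U_i$,
$$\Gamma(x):=n\{1-|\hat\varphi(x)|^2\}=\frac1n\sum_{i\ne j}[1-\cos\{x\cdot(U_i-U_j)\}].$$
A U-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms [11, Section 5]. If its kernel lies in $[0,2]$ and has mean $v$, Chernoff's bound therefore shows that it is below $v/2$ with probability at most $\exp(-\lfloor n/2\rfloor v/16)$.

Fix $M$, and consider $x=\omega\theta/\sqrt a$ with $|\theta-(e,0)|\le\eta$ and $a^{1/10}\le|\omega|\le a^M$. Put $L_n'=\min(a^{1/5},L_n)$. By (4),
$$P\{\Gamma(x)<cL_n'\}\le e^{-cL_n'}.$$
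Also $|\nabla\Gamma(x)|\le2|x|\sum_i|U_i|^2$, and $\sum_i|U_i|^2=O_P(a)$. A net of mesh $a^{-M-2}$ has size polynomial in $a$, while $L_n'/\log a\to\infty$. With probability tending to one, therefore,
$$|\hat\varphi(x)|^n\le e^{-\Gamma(x)/2}\le e^{-cL_n'}$$
throughout the region.

For each multi-index $\alpha\ne0$, Lemma 1 gives
$$a^{-1}\sum_iU_i^\alpha-(n/a)EU^\alpha=O_P(a^{-1/2}).\tag{17}$$
In particular $\nabla H(\Psi_n)\to e$ and $\hat\sigma_n-\sigma_n\to0$ in probability. By a diagonal argument, every subsequence has a further subsequence along which the empirical laws almost surely satisfy all hypotheses of Lemma 2. The bootstrap expansion with three terms thus has error $o_P(a^{-3/2})$.

Its coefficients are the same smooth functions of the normalized moments as those of $\tilde q_1,\tilde q_2,\tilde q_3$. By (17), the two sets of coefficients differ by $O_P(a^{-1/2})$. This proves the first assertion. For absolute values the terms with $j=1$ cancel by parity, which proves the second. □

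## 3. Applications to nonparametric regression estimators for functional or longitudinal data

Put $X(x)=E(Y\mid T=x,\xi)$, with mean $\mu$ and covariance $C$. Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$, and take $\nu=0$. The estimators below, and their standard errors $\hat\sigma_n/\sqrt a$, can be computed without knowing $EN$. We use the following sampling condition.

**(D)** Either (i) $b\,EN=o(n/\log n)$, or (ii) $Y_j=X^\circ(T_j)+\zeta g(T_j)+\varepsilon_j$. In (ii), $\zeta$ is independent of everything else and has a density with all moments, and the nonrandom function $g$ is continuous and nonzero at $s$ and $t$.

Case (ii) includes the additive model with a mean-square continuous Gaussian process having $C(s,s),C(t,t)>0$. To see this, regress $X$ on a linear combination $\zeta$ of $X(s)$ and $X(t)$ that is correlated with both.

### 3.1. Expansions for the mean estimator

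Let $s=t$, and let $\hat\mu(t)$ be the local linear estimator with equal weight per observation. Write
$$c_r=E[\{Y-\mu(t)\}^r\mid T=t,\xi],\qquad M_r=\{bf(t)\}^rE\{N(N-1)\cdots(N-r+1)\}.$$

**Corollary 1.** *Assume (A1), (A2), (D), $C(t,t)>0$, $b\to0$ and $a=n\min(1,b\,EN)\to\infty$. Then the conclusions of Theorems 1 and 3 hold for $\hat\mu(t)$. In particular, uniformly in $x$,*
$$P(\tilde S_n\le x)=\Phi(x)+\frac{\gamma_n}6(2x^2+1)\phi(x)+o(a^{-1/2}),$$
*where*
$$\gamma_n=\frac{M_1Ec_3\int K^3+3M_2E(c_1c_2)\int K^2+M_3Ec_1^3}{\sqrt n\,\big(M_1Ec_2\int K^2+M_2Ec_1^2\big)^{3/2}}.$$
*If $\mu$ is twice continuously differentiable near $t$, the interval in (3) covers $\mu(t)$ with error $O(a^{-1}+ab^4)$.*

**Proof.** Put $u=(x-t)/b$. Let $\psi_1$ have the design coordinates $K(u)u^r$, $r=0,1,2$, and the residual coordinates $K(u)u^r\{y-\mu(t)\}$, $r=0,1$. The normal equations express $\hat\mu(t)$ as a function $H(\Psi_n)$ satisfying (B2), with
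$$e\cdot\psi_1=K(u)\{y-\mu(t)\}/f(t).$$
By (A2), the conditional moments of $Y$ given $(T=x,\xi)$ are continuous at $t$ in every $L^r$. Grouping equal indices, we find that $\Lambda f(t)\,e\cdot V$ has mean $o(\lambda)$ and variance
$$M_1Ec_2\int K^2+M_2Ec_1^2+o(\lambda+\lambda^2).$$
Its third central moment is the numerator of $\gamma_n$ plus $o(\lambda+\lambda^3)$.

Now $Ec_2\ge Ec_1^2=C(t,t)>0$ and $b^2E\{N(N-1)\}\ge\lambda^2-b\lambda$, which proves (B3). Also $J_n\asymp\lambda/\Lambda^2=p/\Lambda$. Hence (C1) holds in case (i), and along the indices with $\lambda\le1$ in case (ii). Along the other indices in case (ii), the coefficient of $\zeta$ in $e\cdot V$ has mean tending to $g(t)\ne0$, so (C2) holds.

In the limit, $H''$ has nonzero entries only between a design coordinate and a residual coordinate. The corresponding entries of $\Sigma_n$ tend to zero, because $E\{Y-\mu(t)\mid T=x\}\to0$ as $x\to t$. Since $e$ involves only residual coordinates, $h_1,h_2\to0$, and (2) gives the expansion. Finally, local linear weights reproduce linear functions, so $H(E\Psi_n)-\mu(t)=O(b^2)$. □

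The three terms in the numerator of $\gamma_n$ come from single observations, pairs and triples within a subject. They describe how the skewness changes from sparse to dense sampling.

### 3.2. Expansions for the covariance estimator

As in Li and Hsing [13], smooth the products $Y_{ij}Y_{ik}$, $j\ne k$, and then subtract $\hat\mu(s)\hat\mu(t)$. We use a local linear smoother with equal weight per pair, the product kernel and the same bandwidth $b$. Call the result $\hat C(s,t)$. The case $s=t$ is allowed.

**Corollary 2.** *Assume (A1), (A2), (D), $b\to0$ and $a=n\min(1,b\,EN)^2\to\infty$. Suppose that $\kappa_n=E\{N(N-1)\}/(EN)^2$ is bounded away from zero, and that $X(s)X(t)$ is not almost surely an affine function of $X(s)$ and $X(t)$. Then the conclusions of Theorems 1 and 3 hold for $\hat C(s,t)$. If $\mu$ and $C$ are twice continuously differentiable near the relevant points, the interval in (3) covers $C(s,t)$ with error $O(a^{-1}+ab^4)$.*

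**Proof.** Take $m=2$. Let $\psi_1$ list the summands in the normal equations for $\hat\mu(s)$ and $\hat\mu(t)$. Let $\psi_2$ list those for the surface smoother, divided by $\kappa_n$. Then (B1) and (B2) hold. Writing $K_s(x)=K((x-s)/b)/f(s)$, we have, before symmetrization,
$$e\cdot\psi_2=\kappa_n^{-1}K_s(x)K_t(x')[yy'-E\{X(s)X(t)\}],$$
$$e\cdot\psi_1=-\mu(t)K_s(x)\{y-\mu(s)\}-\mu(s)K_t(x)\{y-\mu(t)\}.$$
Let $d>0$ be the $L^2$ distance from $X(s)X(t)$ to the span of $1,X(s),X(t)$. It suffices to verify (B3) and the bound on $J_n$ along subsequences on which $\lambda\to0$ or $\lambda$ is bounded away from zero.

If $\lambda\to0$, counting indices as in (5) gives
$$p^{-1}\operatorname{var}(e\cdot V)\ge c\operatorname{var}(Y_1Y_2\mid T_1=s,T_2=t)-o(1)\ge cd^2-o(1).$$
Thus (B3) holds, and (7) bounds $J_n$.

If $\lambda$ is bounded away from zero, (A2) gives
$$E(e\cdot V\mid N,\xi)=\frac{b^2N(N-1)}{\kappa_n\Lambda^2}X(s)X(t)+A_N+o_{L^2}(1),$$
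where $A_N$ is affine in $X(s),X(t)$ with coefficients depending on $N$. Taking the variance given $N$ shows that $\operatorname{var}(e\cdot V)\ge d^2(\lambda/\Lambda)^4-o(1)$.

Similarly, for $|T_j-s|\le b$, the conditional mean of $e\cdot(V-V^{(j)})$ given $(N,\xi,T_j)$ is
$$(1+1\{s=t\})\frac{b(N-1)}{\kappa_n\Lambda^2}K_s(T_j)X(s)X(t),$$
plus an affine term and a remainder of conditional $L^2$ norm $o\{(\lambda+bN)/\Lambda^2\}$, uniformly in $(N,T_j)$. Hence
$$J_n\ge cd^2\Lambda^{-4}b^3E\{N(N-1)^2\}-o(\Lambda^{-1})\ge c/\Lambda,$$
because $E\{N(N-1)^2\}\ge\kappa_n^2(EN)^3$ by the Cauchy–Schwarz inequality.

This verifies (C1) in case (i), and along the indices with $\lambda\le1$ in case (ii). Along the remaining indices, the coefficient of $\zeta^2$ in $e\cdot V$ has mean tending to $g(s)g(t)\ne0$, which gives (C2). The bias is $O(b^2)$ as before. □

## 4. Discussion

First-order theory changes at $b\,EN\asymp1$, where variation between curves enters the variance. Theorems 1 and 2 identify a second threshold, $b\,EN\asymp n/\log n$. Below it, the randomness of the observation times is enough for expansions of every order, even with discrete curves and responses. From that threshold onward, lattice structure in the curves can reappear, and an additional condition such as (C2) is needed.

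The results are pointwise and concern interior points of a random design with identically distributed counts. We have not sought the smallest number of moments needed for a given order. For derivative kernels, which integrate to zero, (B3) generally confines the results to bounded $b\,EN$; this still includes the sampling range of [17]. Covariance smoothers that subtract an estimated mean at each observation time are not functions of finitely many weighted averages, and are not covered by Corollary 2.

## References

[1] J. Angst, G. Poly, A weak Cramér condition and application to Edgeworth expansions, Electron. J. Probab. 22 (2017).

[2] Z.D. Bai, C.R. Rao, Edgeworth expansion of a function of sample means, Ann. Statist. 19 (1991) 1295–1315.

[3] R.N. Bhattacharya, J.K. Ghosh, On the validity of the formal Edgeworth expansion, Ann. Statist. 6 (1978) 434–451.

[4] L. Cai, Q. Hu, From sparse to dense functional data: phase transitions from a simultaneous inference perspective, arXiv:2401.17646.

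[5] L. Cai, W. Li, Q. Hu, Inference theory for functional covariance structure across sampling regimes, arXiv:2611.41049.

[6] S. Calonico, M.D. Cattaneo, M.H. Farrell, Coverage error optimal confidence intervals for local polynomial regression, Bernoulli 28 (2022) 2998–3022.

[7] A.A. Djogbenou, J.G. MacKinnon, M.Ø. Nielsen, Asymptotic theory and wild bootstrap inference with clustered errors, J. Econometrics 212 (2019) 393–412.

[8] C.-G. Esseen, Fourier analysis of distribution functions, Acta Math. 77 (1945) 1–125.

[9] P. Hall, Edgeworth expansions for nonparametric density estimators, with applications, Statistics 22 (1991) 215–232.

[10] P. Hall, The Bootstrap and Edgeworth Expansion, Springer, New York, 1992.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[12] S. Kim, Z. Zhao, Unified inference for sparse and dense longitudinal models, Biometrika 100 (2013) 203–212.

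[13] Y. Li, T. Hsing, Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data, Ann. Statist. 38 (2010) 3321–3351.

[14] Z. Lou, W.B. Wu, Simultaneous inference for mean curves of functional and longitudinal data: a unified theory, Statist. Sinica, doi:10.5705/ss.202022.0358.

[15] Y. Shimizu, Nonparametric regression under cluster sampling, arXiv:2403.04766.

[16] K. Song, A uniform-in-P Edgeworth expansion under weak Cramér conditions, Statistics 54 (2020).

[17] F. Yao, Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data, J. Multivariate Anal. 98 (2007) 40–56.

[18] X. Zhang, J.-L. Wang, From sparse to dense functional data and beyond, Ann. Statist. 44 (2016) 2281–2321.
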